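\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\bA}{\mathbf A}
\newcommand{\AL}{\mathbf A_{\rm L}}
\newcommand{\bD}{\mathbf D}
\newcommand{\bS}{\mathbf S}
\newcommand{\bK}{\mathbf K}
\newcommand{\bT}{\mathbf T}
\newcommand{\bR}{\mathbf R}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bX}{\mathbf X}
\newcommand{\bW}{\mathbf W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Boundary Criterion for the Well-Conditioning of\\
Birkhoff-Preconditioned Collocation Methods}
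\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Gao, Jiao and Wang recently preconditioned Legendre--Gauss--Lobatto
collocation for elliptic Dirichlet problems on $(-1,1)^d$ by the inverse of a
separable operator. They bounded the Euclidean condition number $\kappa_2$
uniformly in the degree $N$ for planar operators with a separable principal
part, no drift and a constant reaction term, and left general variable
coefficients open. We settle this question in two dimensions. For a uniquely
solvable, uniformly elliptic problem with a $C^1$ diffusion matrix $\bA$ and
continuous lower-order coefficients, $\kappa_2$ stays bounded as $N\to\infty$
if and only if $a_{12}$ vanishes on the boundary. For $d\ge3$, the corresponding
condition is that the normal be an eigenvector of $\bA$ on every face. It is
always necessary, and it is sufficient if $\bA$ is diagonal or satisfies the
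Cordes condition. On the square, a vertex whose angle $\vartheta$ in the metric
$\bA^{-1}$ is obtuse forces $\kappa_2\ge cN^{2-\pi/\vartheta}$, while
$\kappa_2\le CN\log^2N$ for all large $N$. Nevertheless, for planar problems
with a nonnegative reaction coefficient, GMRES reduces the residual by a factor
$\varepsilon$ in $O(\log(N/\varepsilon))$ steps. The main tool is a sector
estimate for the Legendre second-order differentiation matrix in a
Chebyshev-weighted inner product.
\end{abstract}

\section{Introduction}

Spectral collocation handles a variable coefficient by multiplying a
differentiation matrix by a diagonal one. This simplicity comes with dense
systems whose condition numbers grow like $N^4$ for second-order problems, so
an iterative solver needs a preconditioner. For boundary value problems on an
interval, Wang, Samson and Zhao \cite{WSZ} obtained one by inverting the
second-order differentiation matrix through Birkhoff interpolation.

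In several dimensions, much of the literature concerns finite-element and
finite-difference preconditioners \cite{PR,CGQ,FSS}. For instance, Parter and
Rothman \cite{PR} studied $H^1$ condition numbers for operators with principal
part $-\Delta$. Another approach is to average the coefficients and invert the
resulting separable operator by diagonalisation; see Aza\"{\i}ez, Bergeon and
Plourabou\'e \cite{ABP}. Li, Gao, Jiao and Wang \cite{LGJW} gave a stable
construction of this kind at Legendre--Gauss--Lobatto (LGL) points, based on
Birkhoff interpolation, and analysed the right-preconditioned matrix $\bT$.
For general planar operators they confined the eigenvalues of $\bT$ to a fixed
annulus \cite[Theorem 3.3]{LGJW}. As $\bT$ is not normal, this controls neither
$\kappa_2(\bT)$ nor GMRES. They proved $\kappa_2(\bT)=O(1)$ for
\[
-a(x)\partial_x^2-b(y)\partial_y^2+s,\qquad s\ge0\ \text{constant},
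\]
in \cite[Theorem 3.4]{LGJW}. For general coefficients they observed apparently
bounded condition numbers and described the analysis as open. We know of no
later result on this question.

The answer turns out to depend on the diffusion matrix $\bA=(a_{kl})$ at the
boundary. We consider uniquely solvable, uniformly elliptic Dirichlet problems
on $\Omega=(-1,1)^d$ with $\bA\in C^1(\overline\Omega)$ and continuous
lower-order coefficients, and we prove the following for all large $N$.
\begin{itemize}
\item[(i)] For $d=2$, $\kappa_2(\bT)=O(1)$ if and only if $a_{12}=0$ on
$\partial\Omega$. No separability or smallness is required. For $d\ge3$, the
condition that $a_{kl}=0$ on the faces $x_k=\pm1$ whenever $k\ne l$ is
necessary. It is also sufficient if $\bA$ is diagonal or satisfies the Cordes
condition. See Theorem~\ref{thm:main}.
\item[(ii)] For $d=2$, a vertex with angle $\vartheta>\pi/2$ in the metric
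$\bA^{-1}$ gives $\kappa_2(\bT)\ge cN^{2-\pi/\vartheta}$; see
Theorem~\ref{thm:corner}. This applies to every constant $\bA$ with
$a_{12}\neq0$, and to the example for which bounded condition numbers were
reported in \cite{LGJW}. We also prove $\kappa_2(\bT)\le CN\log^2N$ for $d=2$,
and no smaller power of $N$ is valid for all operators.
\item[(iii)] Suppose that the reaction coefficient is nonnegative, and that
$d=2$ or $\bA$ is diagonal. Then GMRES converges at a linear rate independent
of $N$. If the condition in (i) fails, the error constant gains at most a
factor $N$, which a diagonal scaling removes. See Theorem~\ref{thm:gmres}.
\end{itemize}

Up to scaling, the Euclidean norm on the LGL grid is a discrete $L^2$ norm with
the \emph{Chebyshev} weight, whereas the differentiation matrix is symmetric
for the \emph{Legendre} weight. We therefore need discrete $H^2$ estimates in a
norm for which summation by parts is not available. The link between
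right-preconditioning and $H^2$ estimates goes back to Manteuffel and Parter
\cite{MP}, and the coercivity of the continuous second derivative in the
Chebyshev weight is classical \cite{CQ,BM}. We also use the method of Cordes
and Talenti \cite{Cordes,Talenti}, whose unweighted discrete form for $d=2$ is
in \cite[Appendix A]{LGJW}.

Section~\ref{sec:1d} develops the one-dimensional tools.
Section~\ref{sec:multi} proves the boundary criterion and the GMRES bounds, and
Section~\ref{sec:corner} treats obtuse corners. Section~\ref{sec:concl} lists
what remains open. Two longer proofs are placed in the appendices.

As for notation, $L_N$ is the Legendre polynomial of degree $N\ge2$,
$\mathbb P_N$ is the space of polynomials of degree at most $N$, and
$\delta(x)=1-x^2$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and
$|\cdot|_F$. We set $\kappa_2(\mathbf M)=\|\mathbf M\|_2\|\mathbf M^{-1}\|_2$,
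with value $\infty$ for a singular matrix. Positive constants $c,C,N_0$ may
depend on the differential operator but not on $N$, and $a\asymp b$ means
$ca\le b\le Ca$. A function used as a matrix acts by multiplication at the
nodes.

\section{One-dimensional tools}\label{sec:1d}

We first collect some formulas for the differentiation matrices. We then
estimate the second and the first derivative in the Chebyshev weight.

\subsection{The differentiation matrices}

Let $-1=\xi_0<\dots<\xi_N=1$ be the zeros of $\Pi=\delta L_N'$, and put
\[
\delta_j=\delta(\xi_j),\qquad
\epsilon_j=\sqrt{\tfrac{2}{N(N+1)}}\,\frac1{L_N(\xi_j)},\qquad
\omega_j=\epsilon_j^2 .
\]
We use the following classical facts; see \cite{BM} and
\cite[\S\S6.21, 7.3, 8.9, 15.3]{Szego}.
\begin{itemize}
\item[(F1)] The quadrature rule $\{\xi_j,\omega_j\}_{j=0}^N$ is exact on
$\mathbb P_{2N-1}$. For $p\in\mathbb P_N$,
$\|p\|_{L^2}^2\le\sum_{j=0}^N\omega_j|p(\xi_j)|^2\le3\|p\|_{L^2}^2$.
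\item[(F2)] If $\xi_j=-\cos\theta_j$ with $\theta_j\in[0,\pi]$, then
$|\theta_j-j\pi/N|\le C/N$. For $1\le j\le N-1$ one has
$\delta_j^{1/2}\asymp\min(j,N-j)/N$ and $\omega_j\asymp\delta_j^{1/2}/N$. In
particular, $\sum_{j=1}^{N-1}\delta_j^{-1/2}\asymp N\log N$.
\item[(F3)] The $\epsilon_j$ alternate in sign, and $|\epsilon_j|$ increases as
$\xi_j$ moves from either endpoint towards $0$.
\end{itemize}

Identify $v\in\mathbb C^{N-1}$ with the polynomial $p\in\mathbb P_N$ such that
$p(\pm1)=0$ and $p(\xi_j)=v_j$. Let $\bD v$ and $\bS v$ be the values of $p'$
and $-p''$ at the interior nodes. Differentiating the Lagrange polynomials
$\Pi(x)/(\Pi'(\xi_j)(x-\xi_j))$ and using $\Pi'=-N(N+1)L_N$ gives, for $i\ne j$,
\begin{equation}\label{entries}
D_{ij}=\frac{\epsilon_j}{\epsilon_i}\frac1{\xi_i-\xi_j},\quad D_{ii}=0,\qquad
S_{ij}=\frac{\epsilon_j}{\epsilon_i}\frac2{(\xi_i-\xi_j)^2},\quad
S_{ii}=\frac{N(N+1)}{3\delta_i}.
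\end{equation}
Logarithmic differentiation of the same polynomials gives, at interior nodes,
\begin{equation}\label{sums}
\sum_{0\le j\le N,\ j\ne i}\frac1{\xi_i-\xi_j}=0,\qquad
\sum_{0\le j\le N,\ j\ne i}\frac1{(\xi_i-\xi_j)^2}=\frac{N(N+1)}{3\delta_i}.
\end{equation}
If $\bX$ denotes multiplication by $x$, then \eqref{entries} shows that
\begin{equation}\label{comm}
[\bS,\bX]:=\bS\bX-\bX\bS=-2\bD .
\end{equation}

We work with the two inner products
\[
\ip uv_0=\sum_{j=1}^{N-1}\omega_ju_j\bar v_j,\qquad
\ip uv_*=\sum_{j=1}^{N-1}\omega_j\delta_j^{-1/2}u_j\bar v_j ,
\]
and their norms. By (F2), $\|v\|_*^2\asymp N^{-1}\|v\|_2^2$. By (F1) and
integration by parts, $\bS$ is self-adjoint for $\ip\cdot\cdot_0$ and
$\ip{\bS v}v_0=\|p'\|_{L^2}^2$; cf.\ \cite[Lemma 2.1]{LGJW}.

The substitution $x=\tanh t$ will be useful. Put
$t_j=\operatorname{artanh}\xi_j$, so that
\begin{equation}\label{tanh}
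\delta_j^{-1/2}=\cosh t_j,\qquad
\xi_i-\xi_j=\sqrt{\delta_i\delta_j}\,\sinh(t_i-t_j).
\end{equation}
For $Q(t)=p(\tanh t)\cosh t$, a direct computation gives
\begin{equation}\label{Q}
\|p'\|_{L^2}^2=\int_{\mathbb R}\big(|Q'|^2+|Q|^2\big)\,dt,\qquad
\|p/\delta\|_{L^2}^2=\int_{\mathbb R}|Q|^2\,dt .
\end{equation}
Since $p'$ and $p/\delta$ belong to $\mathbb P_{N-1}$, (F1) now yields
\begin{equation}\label{hardy}
\|\bD v\|_0^2\le\ip{\bS v}v_0,\qquad
\|v\|_0^2\le\|v\|_*^2\le\|v/\delta\|_0^2\le\ip{\bS v}v_0 .
\end{equation}

\subsection{A sector estimate for the second derivative}

The matrix $\bS$ is not self-adjoint for $\ip\cdot\cdot_*$. However, its
numerical range lies in a sector of half-angle less than $\pi/4$, which is what
the tensor products in Section~\ref{sec:multi} require.

\begin{lem}\label{lem:sector}
Let $\varkappa=(1-(\sqrt2-\frac43)^2)^{1/2}<1$. For $v\in\mathbb C^{N-1}$ and
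$g_\pm=(e^{\pm t_j/2}v_j)_j$,
\begin{equation}\label{sector}
|\im\ip{\bS v}v_*|\le\varkappa\re\ip{\bS v}v_*,\qquad
\re\ip{\bS v}v_*\ge\frac38\sum_\pm\ip{\bS g_\pm}{g_\pm}_0 .
\end{equation}
\end{lem}

\begin{proof}
For $g\ne0$, consider the entire function
\[
F_g(z)=\sum_{i,j=1}^{N-1}\omega_iS_{ij}\,e^{z(t_i-t_j)}g_j\bar g_i .
\]
Let $\beta\in(-1,1)$. The matrix $(\omega_iS_{ij})$ is real and symmetric, so
taking the real part of $F_g(\beta)$ replaces the exponential by
$\cosh\beta(t_i-t_j)$. By \eqref{entries} and \eqref{tanh},
\[
\re F_g(\beta)=F_g(0)+\sum_{i\ne j}\Phi(t_i-t_j)\,
\frac{\epsilon_jg_j}{\delta_j}\,\frac{\epsilon_i\bar g_i}{\delta_i},\qquad
\Phi(t)=\frac{4\sinh^2(\beta t/2)}{\sinh^2t}.
\]
The function $\Phi$ is positive definite, being the square of a positive
definite function. Indeed (see \cite[Chapter 5]{Bhatia}),
\[
\frac{\sinh at}{\sinh t}=\frac12\int_{\mathbb R}
\frac{\sin\pi a}{\cosh\pi y+\cos\pi a}\,e^{{\rm i}ty}\,dy,\qquad 0<a<1 .
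\]
Hence the double sum becomes nonnegative when its diagonal terms are included.
As $\Phi(0)=\beta^2$, \eqref{hardy} gives
\begin{equation}\label{accretive}
\re F_g(\beta)\ge F_g(0)-\beta^2\|g/\delta\|_0^2\ge(1-\beta^2)F_g(0)>0 .
\end{equation}

For real $\gamma$ we have $F_g(\beta+{\rm i}\gamma)=F_{\tilde g}(\beta)$ with
$\tilde g_j=e^{-{\rm i}\gamma t_j}g_j$. Thus $F_g$ maps the strip $|\re z|<1$
into the right half-plane. The function $\tan(\pi z/4)$ maps this strip
conformally onto the unit disc. By the Schwarz lemma, the number
$w=F_g(\pm\frac12)/F_g(0)$ satisfies $|w-1|\le\tan(\pi/8)\,|w+1|$, that is,
$|w|^2+1\le2\sqrt2\re w$. Moreover, $\re w\ge\frac34$ by \eqref{accretive}.
Therefore
\[
(\re w)^2-(\im w)^2\ge(\sqrt2\re w-1)^2\ge(\sqrt2-\tfrac43)^2(\re w)^2 ,
\]
so $|\im w|\le\varkappa\re w$. Finally, $\delta_j^{-1/2}=\cosh t_j$ gives
$\ip{\bS v}v_*=\frac12\sum_\pm F_{g_\pm}(\pm\frac12)$, and both claims follow.
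\end{proof}

\subsection{Weighted bounds for the first derivative}

The first bound handles lower-order terms.

\begin{lem}\label{lem:lower1d}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that
$\|v\|_*+\|\bD v\|_*\le\varepsilon\|\bS v\|_0+C_\varepsilon\|v\|_0$.
\end{lem}

\begin{proof}
Let $q\in\mathbb P_m$ with $1\le m\le N-1$. By (F2), at most $CN/m$ interior
nodes satisfy $\delta_j^{1/2}<1/m$, and $\omega_j\delta_j^{-1/2}\le C/N$. Treat
these nodes by the bound $\|q\|_\infty\le(m+1)\|q\|_{L^2}$, and the others by
(F1). This gives
\[
\|q\|_*^2\le m\|q\|_{L^2}^2+Cm^{-1}\|q\|_\infty^2\le Cm\|q\|_{L^2}^2 .
\]
Since $p'$ has mean zero, we can write $p'=\sum_{k\ge0}q_k$, where $q_k$
contains the Legendre modes of degree in $[2^k,2^{k+1})$. Legendre's equation
and (F1) give
\[
\sum_k4^k\|q_k\|_{L^2}^2\le\int_{-1}^1\delta|p''|^2\,dx
=\sum_{j=1}^{N-1}\omega_j\delta_j|p''(\xi_j)|^2\le\|\bS v\|_0^2 .
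\]
Hence, for every integer $M\ge0$,
\[
\|\bD v\|_*\le C\sum_k2^{k/2}\|q_k\|_{L^2}
\le C\big(2^{M/2}\|p'\|_{L^2}+2^{-M/2}\|\bS v\|_0\big).
\]
Also $\|v\|_*^2\le\|p'\|_{L^2}^2\le\|\bS v\|_0\|v\|_0$ by \eqref{hardy}. Choose
$M$ large and apply Young's inequality.
\end{proof}

The second bound is the weighted form of the first inequality in
\eqref{hardy}. It is needed only for Theorem~\ref{thm:main}(iii), and is proved
in Appendix~\ref{app:log}.

\begin{lem}\label{lem:log}
For all $v$, $\|\bD v\|_*^2\le C(\log N)^2\re\ip{\bS v}v_*$.
\end{lem}

\section{Conditioning in multiple dimensions}\label{sec:multi}

\subsection{General setup}

Let $d\ge2$ and $\Omega=(-1,1)^d$. We consider, with homogeneous Dirichlet
conditions, the operator
\[
\mathcal Lu=-\nabla\cdot(\bA\nabla u)+\mathbf r\cdot\nabla u+su
=-\sum_{k,l}a_{kl}\partial_k\partial_lu+\sum_kq_k\partial_ku+su .
\]
\emph{Throughout, the coefficients are real, $\bA\in C^1(\overline\Omega)$ is
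symmetric and positive definite on $\overline\Omega$, and
$\mathbf r,s\in C(\overline\Omega)$.} Three further conditions will appear.
\begin{itemize}
\item[(U)] If $u\in H^2(\Omega)\cap H^1_0(\Omega)$ and $\mathcal Lu=0$, then
$u=0$.
\item[(H)] Either $\bA$ is diagonal on $\overline\Omega$, or the Cordes
condition $(\tr\bA)^2>(d-1)|\bA|_F^2$ holds on $\overline\Omega$.
\item[(B)] For all $k\ne l$, $a_{kl}=0$ on the faces $x_k=\pm1$.
\end{itemize}
Condition (U) holds if $s\ge0$, by the weak maximum principle
\cite[Theorem 8.1]{GT}. Condition (H) always holds for $d=2$, since then
$(\tr\bA)^2-|\bA|_F^2=2\det\bA$. Condition (B) says that the normal is an
eigenvector of $\bA$ on each face. For $d=2$ it reads $a_{12}=0$ on
$\partial\Omega$.

Let $\bD_k,\bS_k,\bX_k$ act in the $k$th variable on the interior tensor grid.
Let $\bar a_k(x_k)$ be the mean of $a_{kk}$ over the other variables. The
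collocation matrix and the preconditioned matrix of \cite{LGJW} are $\AL$ and
$\bT$, where
\begin{equation}\label{AL}
\AL=\sum_ka_{kk}\bS_k-\sum_{k\ne l}a_{kl}\bD_k\bD_l+\sum_kq_k\bD_k+s,\qquad
\bK=\sum_k\bar a_k\bS_k,\qquad \bT=\AL\bK^{-1}.
\end{equation}
Passing from the Lagrange to the Birkhoff basis multiplies $\AL$ and $\bK$ on
the right by the same invertible matrix, so both bases give the same $\bT$
\cite[Proposition 3.1]{LGJW}.

For $\Lambda\subset\{1,\dots,d\}$, let $\ip\cdot\cdot_\Lambda$ be the tensor
product of $\ip\cdot\cdot_*$ in the directions $k\in\Lambda$ and of
$\ip\cdot\cdot_0$ in the others. Define
\[
\tn v_\Lambda^2=\sum_k\|\bS_kv\|_\Lambda^2 .
\]
Both $\|v\|_\Lambda$ and $\tn v_\Lambda$ increase with $\Lambda$. We write the
subscript $0$ for the empty set and $*$ for the full set. By (F2),
\begin{equation}\label{norms}
\|v\|_*^2\asymp N^{-d}\|v\|_2^2,\qquad
\|v\|_0\le\|v\|_*\le CN^{d/2}\|v\|_0 .
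\end{equation}
In particular, the matrix norms induced by $\|\cdot\|_*$ and $\|\cdot\|_2$ are
uniformly equivalent. If $\bW$ is the diagonal matrix of tensor quadrature
weights, then $\|v\|_0=\|\bW^{1/2}v\|_2$.

\subsection{Discrete $H^2$ estimates}

We begin with a weighted inequality of Miranda--Talenti type.

\begin{lem}\label{lem:MT}
Let $k\ne l$. Then $\re\ip{\bS_kv}{\bS_lv}_\Lambda\ge0$ for every $\Lambda$.
Moreover,
\begin{align}
\|\bD_k\bD_lv\|_\Lambda^2&\le\ip{\bS_kv}{\bS_lv}_\Lambda
\qquad\text{if }k,l\notin\Lambda,\label{mixed0}\\
\|\bD_k\bD_lv\|_*&\le C(\log N)^2\,\tn v_* .\label{mixed*}
\end{align}
\end{lem}

\begin{proof}
Adjoints, denoted by $\dagger$, and matrix inequalities refer to
$\ip\cdot\cdot_\Lambda$. Write $\bS_k=\bR_k+{\rm i}\bJ_k$ with $\bR_k,\bJ_k$
self-adjoint. Then $\bR_k>0$ and $-\varkappa\bR_k\le\bJ_k\le\varkappa\bR_k$.
This follows from Lemma~\ref{lem:sector} if $k\in\Lambda$, and from $\bJ_k=0$
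otherwise. Thus $\bJ_k=\bR_k^{1/2}\mathbf Z_k\bR_k^{1/2}$ with
$\|\mathbf Z_k\|_\Lambda\le\varkappa$. Matrices acting in different variables
commute, so
\[
\re\ip{\bS_kv}{\bS_lv}_\Lambda=\ip{(\bR_k\bR_l+\bJ_k\bJ_l)v}v_\Lambda
\ge(1-\varkappa^2)\ip{\bR_k\bR_lv}v_\Lambda\ge0 .
\]
For $k\notin\Lambda$ we have $\bD_k^\dagger\bD_k\le\bS_k$ by \eqref{hardy}. For
$k\in\Lambda$ we have $\bD_k^\dagger\bD_k\le C(\log N)^2\bR_k$ by
Lemma~\ref{lem:log}. Tensor products preserve inequalities between positive
semidefinite matrices, which gives \eqref{mixed0} and \eqref{mixed*}.
\end{proof}

\begin{lem}\label{lem:lower}
For every polynomial $\psi$ on $\mathbb R^d$ and every $\varepsilon>0$, there
is $C$ such that, for all $k$ and $\Lambda$,
\[
\|v\|_\Lambda+\|\bD_kv\|_\Lambda+\|[\bS_k,\psi]v\|_\Lambda
\le\varepsilon\tn v_\Lambda+C\|v\|_0 .
\]
Moreover, $\|v\|_0\le\tn v_0$.
\end{lem}

\begin{proof}
The last claim follows from \eqref{hardy}. For $k\in\Lambda$,
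Lemma~\ref{lem:lower1d} applied along grid lines gives
$\|v\|_\Lambda\le\varepsilon\|\bS_kv\|_\Lambda
+C_\varepsilon\|v\|_{\Lambda\setminus\{k\}}$. Induction on $|\Lambda|$ proves
the bound for $\|v\|_\Lambda$. For every $k$, the same lemma gives
\begin{equation}\label{Dk}
\|\bD_kv\|_\Lambda\le\varepsilon\|\bS_kv\|_\Lambda+C_\varepsilon\|v\|_\Lambda ,
\end{equation}
which proves the bound for $\bD_kv$. By \eqref{comm}, \eqref{Dk} and induction
on $n$,
\[
\|\bS_k\bX_k^nv\|_\Lambda\le C_n\big(\|\bS_kv\|_\Lambda+\|v\|_\Lambda\big).
\]
So \eqref{Dk} also holds with $\bD_k\bX_k^n$ in place of $\bD_k$, with a
constant depending on $n$. The commutator bound now follows from
$[\bS_k,\bX_k^n]=-2\sum_{j<n}\bX_k^j\bD_k\bX_k^{n-1-j}$.
\end{proof}

Let $\AL^\Lambda$ be obtained from $\AL$ by deleting the mixed terms
$a_{kl}\bD_k\bD_l$ with $k\in\Lambda$ or $l\in\Lambda$. Note that
$\AL^\emptyset=\AL$.

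\begin{prop}\label{prop:garding}
For every $\Lambda$ and $N\ge2$,
\begin{equation}\label{upper}
\|\AL^\Lambda v\|_\Lambda\le C\tn v_\Lambda,\qquad
\|\bK v\|_\Lambda\asymp\tn v_\Lambda .
\end{equation}
If {\rm(H)} holds, then also
\begin{equation}\label{garding}
\tn v_\Lambda\le C\big(\|\AL^\Lambda v\|_\Lambda+\|v\|_0\big).
\end{equation}
\end{prop}

\begin{proof}
The upper bounds in \eqref{upper} follow from \eqref{mixed0} and
Lemma~\ref{lem:lower}. By that lemma, it suffices to prove \eqref{garding} with
$\AL^\Lambda$ replaced by its second-order part.

Suppose first that $\bA$ is diagonal. Then
\[
\Big\|\sum_ka_{kk}\bS_kv\Big\|_\Lambda^2\ge c\tn v_\Lambda^2
+\sum_{k\ne l}\re\ip{a_{kk}a_{ll}\bS_kv}{\bS_lv}_\Lambda .
\]
Fix $k\ne l$ and $\varepsilon>0$, and choose a real polynomial $\psi$ with
$|a_{kk}a_{ll}-\psi^2|\le\varepsilon$ on $\overline\Omega$. Insert
$\psi\bS_jv=\bS_j(\psi v)-[\bS_j,\psi]v$ for $j=k,l$. Lemma~\ref{lem:lower} and
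Young's inequality give
\[
\re\ip{a_{kk}a_{ll}\bS_kv}{\bS_lv}_\Lambda
\ge\re\ip{\bS_k(\psi v)}{\bS_l(\psi v)}_\Lambda
-2\varepsilon\tn v_\Lambda^2-C\|v\|_0^2 .
\]
The first term on the right is nonnegative by Lemma~\ref{lem:MT}. Taking
$\varepsilon$ small proves \eqref{garding}.

Suppose next that the Cordes condition holds. Define a matrix-valued grid
function $\mathbf H$ as follows. Its diagonal entries are $H_{kk}=-\bS_kv$. Its
off-diagonal entries are $H_{kl}=\bD_k\bD_lv$ if $k,l\notin\Lambda$, and zero
otherwise. The second-order part of $\AL^\Lambda v$ is $-\bA:\mathbf H$, and
Lemma~\ref{lem:MT} gives
\[
\tn v_\Lambda\le\big\||\mathbf H|_F\big\|_\Lambda\le\|\tr\mathbf H\|_\Lambda .
\]
Put $\gamma=\tr\bA/|\bA|_F^2$. Then
$|\mathbf I-\gamma\bA|_F^2=d-(\tr\bA)^2/|\bA|_F^2\le\varrho^2$ on
$\overline\Omega$ for some $\varrho<1$. Hence
$|\tr\mathbf H-\gamma\bA:\mathbf H|\le\varrho|\mathbf H|_F$ at every node, and
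so $(1-\varrho)\tn v_\Lambda\le\|\gamma\bA:\mathbf H\|_\Lambda$. This proves
\eqref{garding}.

Finally, the diagonal case applies to $\bK$. The term $\|v\|_0$ can then be
dropped, because \eqref{hardy} gives
\[
\Big\langle\bK v,\;v\prod_l\bar a_l^{-1}\Big\rangle_0
=\sum_k\Big\langle\bS_kv,\;v\prod_{l\ne k}\bar a_l^{-1}\Big\rangle_0
\ge c\|v\|_0^2 ,
\]
and therefore $\|v\|_0\le C\|\bK v\|_0$.
\end{proof}

The next step is a compactness argument. For $d=2$, a similar one appears in
\cite[Appendix A]{LGJW}.

\begin{prop}\label{prop:stab}
Under {\rm(U)} and {\rm(H)}, $\tn v_0\le C\|\AL v\|_0$ for $N\ge N_0$.
\end{prop}

\begin{proof}
Suppose not. By \eqref{garding}, there are degrees $N\to\infty$ and real grid
functions $v_N$ with $\|v_N\|_0=1$, $\|\AL v_N\|_0\to0$ and $\tn{v_N}_0\le C$.
Let $p_N$ be their interpolants vanishing on $\partial\Omega$. By
\eqref{hardy} and \eqref{mixed0}, $\|\partial^\alpha p_N\|_0\le C$ for
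$|\alpha|\le2$. By (F1), $p_N$ is bounded in $H^1_0(\Omega)$ and
$\|p_N\|_{L^2}\ge3^{-d/2}$. A subsequence thus converges in $L^2$ to some
nonzero $u\in H_0^1(\Omega)$.

Let $\varphi$ be a real polynomial divisible by $\prod_k\delta(x_k)$. For large
$N$ the quadrature is exact, so for $|\alpha|\le2$,
\[
\ip{\partial^\alpha p_N}\varphi_0=\int_\Omega\varphi\,\partial^\alpha p_N
=(-1)^{|\alpha|}\int_\Omega p_N\,\partial^\alpha\varphi
\longrightarrow(-1)^{|\alpha|}\int_\Omega u\,\partial^\alpha\varphi .
\]
The limit is bounded by $C\|\varphi\|_{L^2}$. Such polynomials approximate
every function in $C_c^\infty(\Omega)$ in the $C^2(\overline\Omega)$ norm.
Hence $u\in H^2(\Omega)$, and the limit equals
$\int_\Omega\varphi\,\partial^\alpha u$. Since
$|\ip{\partial^\alpha p_N}\varphi_0|\le C\|\varphi\|_\infty$, this convergence
extends to all $\varphi\in C_c(\Omega)$. Apply it to the coefficients of
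$\mathcal L$ multiplied by a test function. We obtain $\mathcal Lu=0$, contrary
to (U).
\end{proof}

\subsection{The boundary criterion}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $d\ge2$. The following statements hold for $N\ge N_0$.
\begin{itemize}
\item[{\rm(i)}] Under {\rm(U)}, {\rm(H)} and {\rm(B)}, $\kappa_2(\bT)\le C$.
\item[{\rm(ii)}] If {\rm(B)} fails, then $\kappa_2(\bT)\ge c\sqrt{\log N}$.
\item[{\rm(iii)}] Under {\rm(U)} and {\rm(H)},
$\kappa_2(\bT)\le CN^{d/2}(\log N)^2$ and
$\kappa_2(\bW^{1/2}\bT\bW^{-1/2})\le C$.
\end{itemize}
In particular, if $d=2$ and {\rm(U)} holds, then
\[
\limsup_{N\to\infty}\kappa_2(\bT)<\infty
\quad\Longleftrightarrow\quad a_{12}=0\ \text{on }\partial\Omega .
\]
\end{thm}

\begin{proof}
(i) Let $k\ne l$. By (B) and symmetry, $a_{kl}$ vanishes on $x_k=\pm1$ and on
$x_l=\pm1$. As it is Lipschitz,
\[
|a_{kl}|\le C\min\{\delta(x_k),\delta(x_l)\}
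\le C\big(\delta(x_k)\delta(x_l)\big)^{1/4}.
\]
So the coefficient cancels the weights in these two directions. By
\eqref{mixed0},
\[
\|a_{kl}\bD_k\bD_lv\|_\Lambda\le C\|\bD_k\bD_lv\|_{\Lambda\setminus\{k,l\}}
\le C\tn v_{\Lambda\setminus\{k,l\}} .
\]
For each term deleted in $\AL^\Lambda$, the set $\Lambda\setminus\{k,l\}$ is a
proper subset of $\Lambda$. Thus Proposition~\ref{prop:garding} gives
$\|\AL v\|_\Lambda\le C\tn v_\Lambda$ and, for $\Lambda\ne\emptyset$,
\[
\tn v_\Lambda\le C\Big(\|\AL v\|_\Lambda
+\sum_{\Lambda'\subsetneq\Lambda}\tn v_{\Lambda'}\Big).
\]
Induction on $|\Lambda|$, starting from Proposition~\ref{prop:stab}, yields
\begin{equation}\label{equiv}
\|\AL v\|_*\asymp\tn v_*\asymp\|\bK v\|_*,\qquad N\ge N_0 .
\end{equation}
Together with \eqref{norms}, this bounds $\|\bT\|_2$ and $\|\bT^{-1}\|_2$.

\smallskip
(ii) By \eqref{upper}, $\|\bT\|_0\le C$. The eigenvalues of $\bT$ are therefore
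bounded, so $\kappa_2(\bT)\ge c\|\bT\|_2$. It remains to bound $\|\bT\|_2$ from
below.

After permuting and reflecting coordinates, we may assume that
$|a_{12}|\ge c$ on a box $I_1\times\dots\times I_d$. Here the
$I_k\subset(-1,1]$ are compact intervals of positive length, and $1\in I_1$.
Fix a compact interval $J\subset(-1,1)$ of positive length strictly to the left
of $I_1$ and $I_2$. Put
\[
h_j=\sqrt N\,L_N(\xi_j),\qquad u_j=h_j\mathbf 1_J(\xi_j).
\]
By (F2), $|h_j|\asymp\delta_j^{-1/4}$. Hence $\|u\|_*\le C$ and
$\|h\|_*^2\asymp\log N$.

By \eqref{entries} and \eqref{sums}, $|(\bS u)_i|\le CN^2$ when $\xi_i$ lies in
a fixed compact neighbourhood of $J$ inside $(-1,1)$. At the other nodes,
$|(\bS u)_i|\le CN|h_i|$. Thus $\|\bS u\|_*\le CN^2$, and
$\|\bD u\|_*\le CN^2$ by Lemma~\ref{lem:lower1d}. To the right of $J$, on the
other hand, there is no cancellation in $\bD u$:
\[
|(\bD u)_i|=|h_i|\sum_{\xi_j\in J}\frac1{\xi_i-\xi_j}\ge cN|h_i| .
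\]
Consequently, $\|\mathbf 1_{I_k}\bD u\|_*\ge cN$ for $k=1,2$, and
$\|\mathbf 1_{I_k}\bD u\|_*\ge cN\sqrt{\log N}$ if $1\in I_k$.

Take $v(x)=u(x_1)u(x_2)\prod_{k\ge3}\delta(x_k)$. The one-dimensional norms
$\|\delta\|_*$, $\|\bD\delta\|_*$ and $\|\bS\delta\|_*$ are bounded. Therefore
\[
\|\bK v\|_*+\|\AL v+2a_{12}\bD_1\bD_2v\|_*\le CN^2,\qquad
\|a_{12}\bD_1\bD_2v\|_*\ge cN^2\sqrt{\log N}.
\]
This gives $\|\bT\|_2\ge c\sqrt{\log N}$ for large $N$. If $d=2$ and
$a_{12}\ne0$ at a vertex, we can also take $1\in I_2$, and then
\begin{equation}\label{vertexnorm}
\|\bT\|_2\ge c\log N .
\end{equation}

\smallskip
(iii) Propositions~\ref{prop:garding} and~\ref{prop:stab} give
$\|\bT\|_0+\|\bT^{-1}\|_0\le C$, which is the second claim. By \eqref{norms},
$\|\bT^{-1}\|_*\le CN^{d/2}$. By \eqref{upper} and \eqref{mixed*},
$\|\bT\|_*\le C(\log N)^2$. The first claim follows.
\end{proof}

\begin{rmk}
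Part (i) covers, in every dimension, all diagonal $\bA$ under (U), whether
separable or not and whatever the ellipticity ratio. Under (U), it also shows
with (ii) that a constant $\bA$ gives bounded condition numbers exactly when it
is diagonal. For $d=2$, the bound for the scaled matrix in (iii) is implicit in
the proof of \cite[Theorem 3.3]{LGJW}, although only its consequence for the
eigenvalues is stated there.
\end{rmk}

\subsection{Convergence of GMRES}

Condition numbers alone do not determine the convergence of GMRES. We obtain
convergence from a resolvent bound and polynomial approximation, a standard
route for a single operator \cite{Nev}. Let $r_m$ be the $m$th residual of
unrestarted GMRES for $\bT$, in exact arithmetic and in the Euclidean inner
product.

\begin{thm}\label{thm:gmres}
Assume that $s\ge0$, and that $d=2$ or $\bA$ is diagonal. There are
$\mu\in(0,1)$, $C$ and $N_0$ such that, for $N\ge N_0$ and $m\ge0$,
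\[
\|r_m\|_2\le C\mu^m\|r_0\|_2\quad\text{if {\rm(B)} holds},\qquad
\|r_m\|_2\le CN\mu^m\|r_0\|_2\quad\text{otherwise}.
\]
For the scaled matrix $\bW^{1/2}\bT\bW^{-1/2}$, the first bound holds with or
without {\rm(B)}.
\end{thm}

\begin{proof}
Let $\|\cdot\|$ be either $\|\cdot\|_0$ or, if (B) holds, $\|\cdot\|_*$. Then
$M=\sup_N\|\bT\|$ is finite. For $\lambda\ge0$, the matrix $\AL+\lambda\bK$ is
the collocation matrix of $\mathcal L-\lambda\sum_k\bar a_k\partial_k^2$. This
operator satisfies the standing assumptions and (H), and it has the same mixed
terms as $\mathcal L$. It also satisfies (U), because $s\ge0$. By
Proposition~\ref{prop:stab} or \eqref{equiv}, together with \eqref{upper},
\[
\|(\bT+\lambda)^{-1}\|=\|\bK(\AL+\lambda\bK)^{-1}\|\le C(\lambda),\qquad
N\ge N_0(\lambda).
\]
A Neumann series extends this bound to a disc around $-\lambda$ whose radius is
independent of $N$. Finitely many of these discs cover $[-2M,0]$. Hence there
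are $\eta\in(0,M)$, $C$ and $N_0$ such that, for $N\ge N_0$, we have
$\|(\bT-z)^{-1}\|\le C$ outside the interior of
\[
\Gamma=\{z\in\mathbb C:\ |z|\le2M,\ \operatorname{dist}(z,(-\infty,0])\ge\eta\}.
\]
This compact set omits $0$ and has a connected complement. Runge's theorem,
applied to $1/z$, provides a polynomial $q$ with $q(0)=1$ and $|q|\le\frac12$ on
$\Gamma$. Cauchy's formula on $\partial\Gamma$ gives
$\|q(\bT)^n\|\le C2^{-n}$. Take $n=\lfloor m/\deg q\rfloor$ and use the
minimising property of GMRES. The stated bounds follow from \eqref{norms},
since (B) can fail here only when $d=2$.
\end{proof}

\section{Growth at obtuse corners in two dimensions}\label{sec:corner}

Let $d=2$. In the metric $\bA^{-1}$, the angle $\vartheta\in(0,\pi)$ of the
square at a vertex $(x_1,x_2)\in\{\pm1\}^2$ is given by
\begin{equation}\label{angle}
\cos\vartheta=-\,x_1x_2\,\frac{a_{12}}{\sqrt{a_{11}a_{22}}},
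\end{equation}
with the coefficients evaluated at that vertex. One obtuse angle is enough to
turn the logarithmic lower bound of Theorem~\ref{thm:main}(ii) into a power of
$N$. The proof is in Appendix~\ref{app:corner}.

\begin{thm}\label{thm:corner}
Let $d=2$ and assume {\rm(U)}. If $\vartheta>\pi/2$ at some vertex, then
\[
cN^{2-\pi/\vartheta}\le\kappa_2(\bT)\le CN(\log N)^2,\qquad N\ge N_0 .
\]
\end{thm}

\begin{cor}
Let $\mathcal L=-\partial_1^2-2\gamma\partial_1\partial_2-\partial_2^2$ with
$0<|\gamma|<1$. Then $\kappa_2(\bT)\ge cN^{2-\pi/\arccos(-|\gamma|)}$ for large
$N$. Consequently, there is no $\alpha<1$ such that
$\kappa_2(\bT)=O(N^\alpha)$ for every planar operator satisfying {\rm(U)}.
\end{cor}

\begin{proof}
Two vertices have $\cos\vartheta=-|\gamma|$, and $2-\pi/\vartheta\to1$ as
$|\gamma|\to1$.
\end{proof}

\begin{rmk}
The general example in \cite[Figure 2]{LGJW} has $s>0$ and
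\[
a_{11}=3+\sin\pi x\cos\pi y,\qquad a_{12}=0.2\,x^2y^2,\qquad a_{22}=2+e^{xy}.
\]
At $(1,1)$ we find $\cos\vartheta=-0.2/\sqrt{3(2+e)}$. Its condition numbers are
therefore unbounded, and at least $cN^{0.065}$. Since $120^{0.065}<1.4$, growth
at this rate is hard to see at moderate degrees. Theorem~\ref{thm:gmres}
applies to this example.
\end{rmk}

\begin{rmk}
The growth is not explained by the usual corner singularity of order
$r^{\pi/\vartheta}$ \cite{Grisvard}. The second derivatives of that singular
function are square integrable against the Chebyshev weight whenever
$\vartheta<2\pi/3$, whereas Theorem~\ref{thm:corner} applies as soon as
$\vartheta>\pi/2$. The vectors used in the proof instead carry the factor
$L_N(x)L_N(y)$, which changes sign from node to node.
\end{rmk}

\section{Conclusion}\label{sec:concl}

For uniquely solvable planar problems with a $C^1$ uniformly elliptic principal
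part and continuous lower-order coefficients, Birkhoff-preconditioned
collocation is uniformly well conditioned for large $N$ exactly when the mixed
coefficient vanishes on the boundary. Otherwise, scaling by the square roots of
the quadrature weights restores a uniform bound. Two questions are not answered
here.
\begin{itemize}
\item[(i)] We have not determined the exact growth of $\kappa_2(\bT)$ for a
fixed operator that violates (B). In particular, we do not know whether
$2-\pi/\vartheta$, for the largest angle $\vartheta>\pi/2$, is the true
exponent.
\item[(ii)] For $d\ge3$, we have proved that (B) is sufficient only when $\bA$
is diagonal or satisfies the Cordes condition.
\end{itemize}

\appendix

\section{Proof of Lemma \ref{lem:log}}\label{app:log}

We have $\|\bD v\|_*^2=\frac12\sum_\pm\|e^{\pm t/2}\bD v\|_0^2$. By
\eqref{sector} and reflection symmetry, it suffices to prove
\begin{equation}\label{goalA}
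\|e^{t/2}\bD v\|_0^2\le C(\log N)^2\ip{\bS g}g_0,\qquad g=e^{t/2}v .
\end{equation}
Let $Q$ be the function in \eqref{Q} for the interpolant of $g$. Thus
$Q(t_j)=g_j\cosh t_j$ and $Q(\pm\infty)=0$. Define
$\chi(t)=(e^{t/2}-1)/\sinh t$. This function is smooth, $\chi(0)=\frac12$, and
$|\chi|+|\chi'|\le Ce^{-|t|/2}$. By \eqref{entries} and \eqref{tanh},
\begin{equation}\label{splitA}
e^{t_i/2}(\bD v)_i=(\bD g)_i-\frac{g_i}{2\delta_i}
+\frac{\cosh t_i}{\epsilon_i}\,Z_i,\qquad
Z_i=\sum_{j=1}^{N-1}\epsilon_j\chi(t_i-t_j)Q(t_j).
\end{equation}
The first two terms are controlled by \eqref{hardy}.

We estimate $Z_i$ by summation by parts, with $t_0=-\infty$ and $t_N=\infty$.
By (F1), $\sum_{j=0}^N\epsilon_j$ is a multiple of $\int_{-1}^1L_N=0$. A
partial sum can therefore be computed from either end. Starting from the nearer
end and using (F3) and (F2), we get
\[
\Big|\sum_{j=0}^m\epsilon_j\Big|\le\max\{|\epsilon_m|,|\epsilon_{m+1}|\}
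\le CN^{-1/2}\big(e^{-|t|/2}+N^{-1/2}\big),\qquad t_m<t<t_{m+1}.
\]
It follows that
\[
|Z_i|\le CN^{-1/2}\int_{\mathbb R}\big(e^{-|t|/2}+N^{-1/2}\big)
e^{-|t_i-t|/2}\big(|Q|+|Q'|\big)\,dt .
\]
Since $e^{|t_i|}\le CN$ by (F2), we have
\[
\int_{\mathbb R}\big(e^{-|t|}+N^{-1}\big)e^{-|t_i-t|}\,dt
=(1+|t_i|)e^{-|t_i|}+2N^{-1}\le Ce^{-|t_i|}\log N .
\]
The Cauchy--Schwarz inequality and \eqref{Q} give
$|Z_i|^2\le CN^{-1}e^{-|t_i|}(\log N)\ip{\bS g}g_0$. The squared norm of the
last term in \eqref{splitA} is therefore
\[
\sum_i\cosh^2t_i\,|Z_i|^2
\le C\frac{\log N}N\sum_i\delta_i^{-1/2}\,\ip{\bS g}g_0
\le C(\log N)^2\ip{\bS g}g_0 .
\]
This proves \eqref{goalA}.\qed

\section{Proof of Theorem \ref{thm:corner}}\label{app:corner}

The upper bound is Theorem~\ref{thm:main}(iii). For the lower bound, we first
compute the action of $\bD$ and $\bS$ on a family of oscillating vectors. We
then superpose products of these vectors to form an approximate solution that
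is singular at the vertex. Finally, we correct it by
Proposition~\ref{prop:stab}.

After reflections, we may assume that the vertex is $(1,1)$. We denote the
coordinates by $(x,y)$ and put $\nu=\pi/\vartheta\in(1,2)$.

\subsection{A family of oscillating vectors}

Let $\mathbf L=\operatorname{diag}(L_N(\xi_j))$. A hat denotes conjugation by
$\mathbf L$, or by $\mathbf L\otimes\mathbf L$ in two dimensions. For example,
$\hat\bS=\mathbf L^{-1}\bS\mathbf L$, whose entries are those in
\eqref{entries} without the factor $\epsilon_j/\epsilon_i$.

Fix a small $\sigma_0\in(0,1)$. For $0<|\sigma|\le\sigma_0$ and
$|\arg\sigma|\le\vartheta/2$, define
\[
z=\sqrt{1+\sigma^2},\qquad E(x)=\frac1{z-x},\qquad
\phi(x)=\delta(x)E(x)=z+x-\sigma^2E(x).
\]
Also put $\tau=|\sigma|+1/N$ and $w(x)=(\tau^2+1-x)^{-1}$.

\begin{lem}\label{lem:family}
At the interior nodes, uniformly in $\sigma$ and $N$, we have $|E|\le Cw$,
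$|\phi|\le C$, and
\begin{equation}\label{fg}
f:=N^{-2}\hat\bS\phi=E+O\Big(\frac w{N\tau}\Big),\qquad
g:=1+N^{-1}\hat\bD\phi=\sigma E+O\Big(\frac wN\Big).
\end{equation}
In particular, $|f|\le Cw$ and $|g|\le C\tau w$. At each node, $f$ is analytic
in $\sigma$ and real for $\sigma>0$.
\end{lem}

\begin{proof}
We have $z-1=\sigma^2/2+O(|\sigma|^4)$ and $|\arg\sigma^2|\le\vartheta<\pi$.
For $\sigma_0$ small, it follows that
\begin{equation}\label{zx}
|z-x|\ge c(|\sigma|^2+1-x),\qquad -1\le x\le1 .
\end{equation}
At interior nodes, $1-x\ge cN^{-2}$. This gives the bounds on $E$ and $\phi$.

Since $\phi(\pm1)=0$, the sums defining $\hat\bD\phi$ and $\hat\bS\phi$ can be
extended over $0\le j\le N$, $j\neq i$. By \eqref{sums}, they can then be
written with divided differences:
\[
(\hat\bD\phi)_i=-\sum_{j\ne i}\phi[\xi_i,\xi_j],\qquad
(\hat\bS\phi)_i=\frac{N(N+1)}{\delta_i}\phi(\xi_i)
+2\sum_{j\ne i}\phi[\xi_i,\xi_i,\xi_j].
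\]
Here $\phi[x,y]=1-\sigma^2E(x)E(y)$ and $\phi[x,x,y]=-\sigma^2E(x)^2E(y)$. With
$m_i=\sigma^2\sum_{j\ne i}E(\xi_j)$, we obtain the exact formulas
\begin{equation}\label{exact}
(\hat\bD\phi)_i=-N+m_iE(\xi_i),\qquad
(\hat\bS\phi)_i=N(N+1)E(\xi_i)-2m_iE(\xi_i)^2 .
\end{equation}
By \eqref{zx}, the maximum of $|E|$ and the total variation of $E$ on $[-1,1]$
are $O(|\sigma|^{-2})$. By (F2), the number of $\theta_j$ in $[0,\theta]$ is
$N\theta/\pi+O(1)$. Hence
\[
\sum_{j=0}^NE(\xi_j)=\frac N\pi\int_0^\pi\frac{d\theta}{z+\cos\theta}
+O(|\sigma|^{-2})=\frac N\sigma+O(|\sigma|^{-2}).
\]
Thus $m_i=N\sigma+O(1)$, and in particular $|m_i|\le CN\tau$. Substituting in
\eqref{exact} and using $w\le\tau^{-2}$ gives \eqref{fg}. The last assertion is
clear from the definition of $f$.
\end{proof}

\subsection{An approximate singular solution}

The number $\omega_jL_N(\xi_j)^2$ does not depend on $j$. So if
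$v=(\mathbf L\otimes\mathbf L)V$, then $\|v\|_0$ and $\|v\|_*$ are the same
multiple of $[V]_0$ and $[V]_*$, respectively, where
\[
[V]_0^2=N^{-2}\sum|V|^2,\qquad
[V]_*^2=N^{-2}\sum\big(\delta(x)\delta(y)\big)^{-1/2}|V|^2
\]
and the sums run over the interior grid. Call a grid function
\emph{negligible} if it has the form
\begin{equation}\label{negl}
F+G,\qquad |F|\le C,\qquad [G]_0\le CN^{1-\nu}.
\end{equation}
This class is closed under sums and under multiplication by bounded functions.
We write $\equiv$ for equality up to a negligible function.

Let $a=a_{11}(1,1)$ and $b=a_{22}(1,1)$. For
$0<\rho\le\rho_0:=\sigma_0/\sqrt{\max(a,b)}$, put
\[
\sigma_1=\sqrt a\,\rho\,e^{{\rm i}\vartheta/2},\qquad
\sigma_2=\sqrt b\,\rho\,e^{-{\rm i}\vartheta/2}.
\]
By \eqref{angle},
\begin{equation}\label{null}
a\sigma_2^2+b\sigma_1^2+2a_{12}(1,1)\sigma_1\sigma_2=0 .
\end{equation}
A subscript $1$ on $z,E,\phi,f,g,w$ means evaluation at $(\sigma_1,x)$, and a
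subscript $2$ means evaluation at $(\sigma_2,y)$. Since
$|\sigma_k|\asymp\rho$, we may take $\tau=\rho+1/N$ in both. Define
\[
\mathcal I[h]=\re\int_0^{\rho_0}\rho^{\nu-1}h\,d\rho,\qquad
V=\mathcal I[\phi_1\phi_2].
\]

We shall use the rule
\begin{equation}\label{rule}
|h|\le C\big(\rho^{-1}+N^{-1}\tau w_1w_2\big)
\quad\Longrightarrow\quad\mathcal I[h]\equiv0 .
\end{equation}
The first term contributes a bounded function, because $\nu>1$. For the second,
(F2) gives $N^{-1}\sum_jw(\xi_j)^2\le C\tau^{-3}$, so that
$[w_1w_2]_0\le C\tau^{-3}$. Minkowski's inequality and $\nu<2$ then bound its
contribution in $[\,\cdot\,]_0$ by
\[
CN^{-1}\int_0^\infty\frac{\rho^{\nu-1}\,d\rho}{(\rho+1/N)^2}=CN^{1-\nu}.
\]

\begin{lem}\label{lem:V}
We have $N^{-2}\hat\bA_{\rm L}V\equiv0$ and $N^{-2}\hat\bS_1V\equiv H$. Here
$H$ is independent of $N$, is continuous and nowhere zero on $\{x<1,\ y<1\}$,
and is homogeneous of degree $\nu/2-1$ in $(1-x,1-y)$.
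\end{lem}

\begin{proof}
We first show that $\mathcal I[f_1]$ and $\mathcal I[f_2]$ are bounded. This is
where the choice of $\nu$ matters. Write $\sigma_k=\alpha_k\rho$. At a fixed
node,
\[
\int_0^{\rho_0}\rho^{\nu-1}f_k\,d\rho
=\alpha_k^{-\nu}\int_0^{\alpha_k\rho_0}\sigma^{\nu-1}f\,d\sigma ,
\]
and $\alpha_k^{-\nu}$ is purely imaginary since $\nu\vartheta=\pi$. For fixed
$N$, $f$ is bounded near $\sigma=0$. We may thus replace the path by the real
segment $[0,|\alpha_k|\rho_0]$ followed by a circular arc. The segment
contributes nothing to the real part. On the arc,
$|f|\le C|\sigma|^{-2}\le C$. Hence $|\mathcal I[f_k]|\le C$.

By Lemma~\ref{lem:family} and $\rho^2w_k\le C$,
\begin{align*}
f_1\phi_2&=(1+y)f_1+(z_2-1)f_1-\sigma_2^2E_2f_1\\
&=(1+y)f_1-\sigma_2^2E_1E_2+O\big(1+N^{-1}\tau w_1w_2\big).
\end{align*}
The same holds with the variables exchanged. Since $|g_k|\le C/\rho$, we also
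have
\[
(g_1-1)(g_2-1)=\sigma_1\sigma_2E_1E_2+O\big(\rho^{-1}+N^{-1}\tau w_1w_2\big).
\]
Now \eqref{rule} gives
\begin{equation}\label{second}
\begin{gathered}
N^{-2}\hat\bS_1V\equiv-\mathcal I[\sigma_2^2E_1E_2],\qquad
N^{-2}\hat\bS_2V\equiv-\mathcal I[\sigma_1^2E_1E_2],\\
N^{-2}\hat\bD_1\hat\bD_2V\equiv\mathcal I[\sigma_1\sigma_2E_1E_2].
\end{gathered}
\end{equation}
The functions $V$, $N^{-1}\hat\bD_1V=\mathcal I[(g_1-1)\phi_2]$ and
$N^{-1}\hat\bD_2V$ are bounded. Therefore
\[
N^{-2}\hat\bA_{\rm L}V\equiv
-\mathcal I\big[(a_{11}\sigma_2^2+a_{22}\sigma_1^2+2a_{12}\sigma_1\sigma_2)
E_1E_2\big].
\]
By \eqref{null} and the Lipschitz continuity of $\bA$, the expression in square
brackets is bounded by
\[
C\rho^2\big((1-x)+(1-y)\big)w_1w_2\le C\rho^2(w_1+w_2)\le C .
\]
This proves the first assertion.

For the second, put $\tilde E_1=(\sigma_1^2/2+1-x)^{-1}$ and
$\tilde E_2=(\sigma_2^2/2+1-y)^{-1}$. Then $|\tilde E_k|\le Cw_k$ and
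$|E_k-\tilde E_k|\le C\rho^4w_k^2\le C$. So replacing $E_k$ by $\tilde E_k$ in
\eqref{second} changes the result by a bounded function. The same is true of
extending the integral to $\rho=\infty$, because
$|\sigma_2^2\tilde E_1\tilde E_2|\le C\rho^{-2}$ and $\nu<2$. Hence
\[
N^{-2}\hat\bS_1V\equiv
H:=-\re\int_0^\infty\rho^{\nu-1}\sigma_2^2\tilde E_1\tilde E_2\,d\rho .
\]
Set $X=(1-x)/a$ and $Y=(1-y)/b$. Substitute $u=\rho^2/2$ and use
\[
\int_0^\infty\frac{u^{\nu/2}\,du}{(u+P)(u+Q)}
=\frac\pi{\sin(\pi\nu/2)}\,\frac{P^{\nu/2}-Q^{\nu/2}}{P-Q},\qquad
P=Xe^{-{\rm i}\vartheta},\quad Q=Ye^{{\rm i}\vartheta}.
\]
Since $P^{\nu/2}=-{\rm i}X^{\nu/2}$ and $Q^{\nu/2}={\rm i}Y^{\nu/2}$, we find
\[
H=-\frac{2^{\nu/2}\pi\sin2\vartheta}{a\sin(\pi\nu/2)}\,
\frac{(X^{\nu/2}+Y^{\nu/2})\,Y}{|X-Ye^{2{\rm i}\vartheta}|^2}.
\]
As $\pi/2<\vartheta<\pi$, this function has the stated properties.
\end{proof}

\subsection{Completion of the proof}

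Write $N^{-2}\hat\bA_{\rm L}V=F+G$ as in \eqref{negl}. For large $N$,
Proposition~\ref{prop:stab} provides a solution $U$ of
$N^{-2}\hat\bA_{\rm L}U=F$, and it shows that
\[
[N^{-2}\hat\bS_1(V-U)]_0\le C[G]_0\le CN^{1-\nu}.
\]
Thus $N^{-2}\hat\bS_1U\equiv H$.

Consider the box
\[
B=\{(x,y):\ R^2N^{-2}\le1-x,\ 1-y\le4R^2N^{-2}\}.
\]
By (F2), it contains $\asymp R^2$ nodes when $R$ is large and $N\ge2R$. On $B$
we have $|H|\ge c(R/N)^{\nu-2}$. With constants independent of $R$, it follows
that
\[
[\mathbf 1_BN^{-2}\hat\bS_1U]_0\ge cR^{\nu-1}N^{1-\nu}-CRN^{-1}-CN^{1-\nu}.
\]
Since $1<\nu<2$, we can fix $R$ so that the right-hand side is at least
$N^{1-\nu}$ for all large $N$. On $B$ we then have
$(\delta(x)\delta(y))^{-1/4}\ge cN$, and so
\[
[N^{-2}\hat\bS_1U]_*\ge cN^{2-\nu}.
\]
On the other hand, $|F|\le C$ and (F2) give $[F]_*\le C\log N$. For
$u=(\mathbf L\otimes\mathbf L)U$, \eqref{norms} and \eqref{upper} now yield
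\[
\|\bT^{-1}\|_2\ge c\,\frac{\|\bK u\|_*}{\|\AL u\|_*}
\ge c\,\frac{[N^{-2}\hat\bS_1U]_*}{[F]_*}\ge c\,\frac{N^{2-\nu}}{\log N}.
\]
Finally, $a_{12}(1,1)\ne0$, so \eqref{vertexnorm} applies. Multiplying the two
lower bounds gives $\kappa_2(\bT)\ge cN^{2-\pi/\vartheta}$.\qed

\end{document}
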